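# Tight Bounds for Kernel Learning of Multi-Layer Hard-Attention Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

One-layer hard-attention transformers are PAC learnable under every input distribution, but it has remained open how the cost of learning grows with depth. We settle this question for kernel methods and correlational statistical queries. Consider transformers of unrestricted width with a fixed number $L$ of layers, which read $n$ tokens and generate $T$ tokens, of which the learner sees only the last. With a polynomial vocabulary and logarithmically many heads, the margin complexity and the correlational query complexity of this class are both
$$\exp\big(\tilde\Theta(n^{1-2^{-L}}\,T^{2^{-L}})\big).$$
Polynomial regression learns the class within this time under every distribution, even with adversarial label noise. The matching lower bound is unconditional and needs no noise. It rests on a construction in which a single attention layer raises polynomial degree from $t$ to about $\sqrt{nt}$, even against polynomials with exponentially small margin. As a consequence, removing one layer can cost $\tilde\Omega(\sqrt n)$ chain-of-thought tokens, at every depth.

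## 1 Introduction

Sequence models are often trained to imitate other models from prompts and final answers alone, with any intermediate chain of thought (CoT) hidden. The statistical side of learning transformers is increasingly well understood (Joshi et al., 2025; Yang et al., 2026). Guarantees on running time have mostly concerned a single attention layer (Chen & Li, 2025; Bhattamishra et al., 2026).

Hard attention shows the gap clearly. Barceló et al. (2025) characterize one-layer hard-attention decoders by decision-tree rank, and deduce polynomial-time PAC learnability when the numbers of heads and CoT steps are constant. The characterization does not cover a second layer. Deeper models over a fixed vocabulary lie in $AC^0$ (Hao et al., 2022), but known distribution-free learners for $AC^0$ save only $n/\mathrm{polylog}(n)$ in the exponent of brute force (Servedio & Tan, 2017). We therefore ask:

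> *How does the cost of distribution-free learning grow with the number of layers and the length of the hidden CoT?*

For kernel methods and correlational queries, the answer is governed by
$$D=D(n,L,T):=n^{1-2^{-L}}\,T^{2^{-L}}.$$
Without a CoT, this is $n^{1/2},n^{3/4},n^{7/8},\dots$ for $L=1,2,3,\dots$.

We first show that hard-attention and top-$k$ transformers are agnostically learnable in time $\exp(\tilde O(D))$, whatever their width and precision (Corollary 3.2). This sharpens an approximation argument of Baliga & Kim (2026) and extends it to growing vocabularies and head counts.

Our main result is that the exponent is exact (Theorem 4.1 and Corollary 4.4). For every fixed $L$ and every $T\le n$, no kernel achieves margin better than $\exp(-\tilde\Omega(D))$, even on noise-free data. Together, the two bounds give a strict depth hierarchy that survives long CoTs (Corollary 4.5).

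## 2 Background

### 2.1 Model of Transformers

We use generalized hard attention (Hahn, 2020; Hao et al., 2022), with $k$ selected positions per head. Unique hard attention is the case $k=1$.

The prompt is $x\in\Sigma^n$, for a finite vocabulary $\Sigma$. The initial activation $y_i^{(0)}$ is an arbitrary function of $(i,x_i)$. Each layer $l=1,\dots,L$ acts at position $i$ as follows.

1. Each of $H$ heads gives every visible position $j$ a real score, an arbitrary function of $(i,j,y_i^{(l-1)},y_j^{(l-1)})$.
2. Each head lists its $k$ highest-scoring positions in order, or all visible positions if there are fewer. Ties are broken by a fixed order on positions.
3. The activation $y_i^{(l)}$ is an arbitrary function of $i$, of $y_i^{(l-1)}$, and of the listed positions with their activations.

Attention within the prompt may be causal or bidirectional. Generated positions attend causally and are invisible to the prompt.

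For $t=1,\dots,T-1$, the input $y_{n+t}^{(0)}$ is an arbitrary function of $t$ and $y_{n+t-1}^{(L)}$. This covers discrete and continuous CoTs. The answer $f(x)\in\{\pm1\}$ is a function of $y_{n+T-1}^{(L)}$. Thus $T$ counts the answer token, and $T=1$ means that there is no CoT. We assume $1\le T\le n$ and write $\mathcal T$ for the class of functions computed with the given parameters.

The **standard regime** has $L$ fixed, $|\Sigma|\le\mathrm{poly}(n)$ and $H,k\le\mathrm{polylog}(n)$. A tilde hides factors polylogarithmic in $n$.

### 2.2 Formalizing Learning

An *agnostic learner* receives samples from an arbitrary distribution on $\Sigma^n\times\{\pm1\}$. With probability at least $2/3$, it must output a hypothesis whose error exceeds that of the best member of $\mathcal T$ by at most $\varepsilon$.

The *margin complexity* $\mathrm{mc}(\mathcal T)$ measures the best possible kernel. It is the infimum of $1/\gamma$ over all $\gamma>0$, feature maps $\Phi$ into the unit ball of a Hilbert space, and unit vectors $v_f$ such that
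$$f(x)\langle v_f,\Phi(x)\rangle\ge\gamma\qquad\text{for all }f\in\mathcal T,\ x\in\Sigma^n.$$

A *correlational statistical query* is a function $\phi:\Sigma^n\to[-1,1]$. It is answered by $\mathbb E_\mu[f\phi]$ up to a tolerance, where both the target $f$ and the distribution $\mu$ are unknown (Feldman, 2008). Let $\mathrm{csq}(\mathcal T)$ be the least $s$ such that some algorithm, using $s$ queries of tolerance $1/s$, finds a hypothesis with correlation at least $1/s$. It must succeed with probability at least $2/3$ for every $f\in\mathcal T$ and every $\mu$.

### 2.3 Polynomials on Token Sequences

A *conjunction of width $d$* is a product of at most $d$ tests $\mathbf 1[x_j=\sigma]$. A function has *degree at most $d$* if it is a linear combination of such conjunctions. The *weight* of a linear combination is the sum of the absolute values of its coefficients. The *approximate degree* of $f$ is the least degree of a function $p$ with $\|f-p\|_\infty\le1/3$.

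For lower bounds we use
$$\mathrm{bias}_d(f):=\max\Big\{\min_x f(x)p(x)\ :\ \deg p<d,\ \|p\|_\infty\le1\Big\}\ \ge0 .$$
If $\mathrm{bias}_d(f)<1/2$, then $f$ has approximate degree at least $d$.

## 3 Results: A Generic Upper Bound

**Theorem 3.1 (Degree Bound).** *Let $\Lambda=(Hk+1)^L\ln(4n|\Sigma|)$. For every $f\in\mathcal T$ and $\varepsilon\in(0,1/2]$, there is $p$ with $\|f-p\|_\infty\le\varepsilon$ whose degree and log-weight are at most*
$$C_L\,\Lambda^2\,n^{1-2^{-L}}\big(T+\ln(1/\varepsilon)\big)^{2^{-L}},$$
*where $C_L$ depends only on $L$.*

The proof is in Appendix B.1. Once a head's query and winners are specified, checking that they really win is an AND of one condition per position. A sum of $e^\omega$ such ANDs can be approximated in degree $O(\sqrt{n\omega})$. Each layer therefore replaces the log-weight $\omega$ by about $\sqrt{n\omega}$, starting from $\omega\approx T$.

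**Corollary 3.2 (Learning).** *In the standard regime, with $\varepsilon\ge1/\mathrm{poly}(n)$, the class $\mathcal T$ is agnostically learnable in time $\exp(\tilde O(D))$. Moreover, $\mathrm{mc}(\mathcal T)$ and $\mathrm{csq}(\mathcal T)$ are at most $\exp(\tilde O(D))$.*

The algorithm also covers dense attention that tolerates rounding. In a *softmax transformer*, each head instead returns the softmax-weighted average of value vectors in $[-1,1]^{\mathrm{poly}(n)}$, each a function of a position and its activation. Scores remain unrestricted. Call the transformer *$\eta$-stable* if its answer never changes when all head outputs are perturbed by at most $\eta$ per coordinate.

**Corollary 3.3 (Stable Softmax).** *Corollary 3.2 also holds for $\eta$-stable softmax transformers with $\eta\ge1/\mathrm{polylog}(n)$.*

Both corollaries are proved in Appendix B.2.

## 4 Results: Matching Lower Bounds

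### 4.1 Hard Transformers at Every Depth

**Theorem 4.1 (Main Result).** *Fix $L\ge1$. There is $c_L>0$ such that the following holds for all sufficiently large $n$, all $H>2L$, all $T\le n$ and all $|\Sigma|\ge n^4$. There are an integer*
$$d\ \ge\ \frac{c_L\,D(n,L,T)}{n^{2L/H}(\ln n)^{L+1}}$$
*and a finite family of pairs $(f,\mu)$, where $f\in\mathcal T$ uses causal attention with $k=1$ and $\mu$ is a distribution on $\Sigma^n$, such that:*

1. *Every $f$ in the family has $\mathrm{bias}_d(f)\le2^{-d}$.*
2. *For every map $\Phi$ into the unit ball of a Hilbert space, the average of $\|\mathbb E_\mu[f\Phi]\|^2$ over the family is at most $2^{-d}$.*

The hard function is a nested dictionary lookup. An *item* is either a blank or a triple
$$(\text{address},\text{priority},\text{label})\in[R]\times[n]\times[q].$$
A list $x$ of $M$ items decodes to a string $\mathrm{Dec}(x)\in[q]^R$. Its $i$-th digit is the label of the item with address $i$ and lexicographically largest (priority, label). If no item has address $i$, the digit is $1$. One attention head computes one digit.

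**Lemma 4.2 (One-Layer Amplification).** *Let $C=2^{15}$. Let $n\ge3$, $q\ge2$ and $R,M,t,\tau\ge1$ be integers with*
$$Cq\cdot\max\{R,\ t\tau^2\ln n\}\ \le\ M\ \le\ n .$$
*Then every $F:[q]^R\to\{\pm1\}$ satisfies*
$$\mathrm{bias}_{t\tau}(F\circ\mathrm{Dec})\ \le\ 4\,\mathrm{bias}_t(F)+4e^{-4R}.$$

Taking $\tau\approx\sqrt{M/t}$ raises the degree from $t$ to about $\sqrt{Mt}$, matching one step of the upper bound. We start from the parity of about $T$ digits and apply the lemma $L$ times. The proofs are in Appendix C.

**Where does the difficulty lie?** We encode each digit by a random multiset of items whose first $\tau$ moments do not depend on the digit. The multisets share one list and occasionally overflow it. Discarding the overflow leaves an error of about $e^{-t\tau}$. For $T=1$, the first step alone would then limit the final bias bound to about $e^{-\sqrt n}$, however many layers follow.

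We show instead that a low-degree polynomial places only a small *fraction* of its absolute mass on overflow (Lemma C.3). Overflow then costs a constant factor in the bias rather than an additive error.

**Remark 4.3 (Binary tokens).** For $\Sigma=\{0,1\}$ and $H>2L+2$, the same conclusions hold for transformers with $L+1$ layers, with $d\ge c_LD(n,L,T)/(n^{(2L+2)/H}(\ln n)^{L+2})$. See Appendix C.5.

### 4.2 Kernels and Correlational Queries

**Corollary 4.4 (Exact Exponent).** *In the standard regime with $H\ge\ln n$ and $|\Sigma|\ge n^4$, the quantities $\ln\mathrm{mc}(\mathcal T)$, $\ln\mathrm{csq}(\mathcal T)$ and the largest approximate degree in $\mathcal T$ are all*
$$\tilde\Theta\big(n^{1-2^{-L}}T^{2^{-L}}\big).$$

*Proof.* Section 3 gives the upper bounds. In Theorem 4.1 we have $n^{2L/H}=O(1)$, so $d=\tilde\Omega(D)$. Part 1 bounds the approximate degree.

A feature map with margin $\gamma$ has $\|\mathbb E_\mu[f\Phi]\|\ge\gamma$ for every pair $(f,\mu)$. Part 2 therefore gives $\gamma\le2^{-d/2}$.

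Finally, suppose $s\le2^{d/4}$. Fix the learner's randomness and answer every query by $0$. This determines its queries and its hypothesis, at most $s+1$ functions in all. By Part 2 and Markov's inequality, all of them have absolute correlation below $1/s$, except on a fraction $(s+1)s^22^{-d}=o(1)$ of the pairs. On the other pairs, the answers are valid and the learner fails. ∎

### 4.3 Depth versus Chain of Thought

**Corollary 4.5 (Depth Hierarchy).** *Fix $1\le L'<L$. Some function on a vocabulary of size $n^4$ is computed with $L$ layers, $O(\log n)$ heads and $T$ generated tokens, while every $L'$-layer transformer in the standard regime that computes it generates*
$$T'=\tilde\Omega\big(n\,(T/n)^{2^{-(L-L')}}\big)$$
*tokens.*

*Proof.* Take $f$ from Theorem 4.1 with $H=\lceil\ln n\rceil$. If $T'\le n$, Theorem 3.1 gives $D(n,L',T')=\tilde\Omega(D(n,L,T))$. Divide by $n$ and raise both sides to the power $2^{L'}$. ∎

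For $T=1$, removing one layer costs $\tilde\Omega(\sqrt n)$ tokens, and removing two costs $\tilde\Omega(n^{3/4})$. The shallower model may have bidirectional attention, continuous thoughts and unlimited width.

## 5 Discussion

### 5.1 Implications

Depth and hidden reasoning trade off at a definite rate, since $D(n,L+1,T)=D(n,L,\sqrt{nT})$. For a kernel learner, one more layer is as costly as lengthening the CoT from $T$ to $\sqrt{nT}$. At fixed depth, a hidden CoT of length $n^{1-\Omega(1)}$ still permits learning in time $\exp(n^{1-\Omega(1)})$. Width and precision do not affect the exponent.

### 5.2 Related Work

**Limits of hard attention.** Hahn (2020) introduced restriction arguments for hard attention, and Ding (2026) develops them for top-$k$ attention. Amiri et al. (2025) prove CoT lower bounds by fixing the attention choices of generated tokens one at a time, at a total cost linear in $T$. Lemma B.1 uses the same accounting. Chen et al. (2024) separate depths for decoders of bounded width and precision. Sanford et al. (2024) separate deep models from one-layer models with CoT and ask about CoT models of greater depth. Corollary 4.5 answers this for hard attention.

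**Polynomial upper bounds.** Repeated approximation of sums of ANDs is due to Sherstov (2018) and Bun et al. (2019). The latter obtain degree $\tilde O(n^{1-2^{-\ell}})$, and hence agnostic learning, for linear-size circuits of depth $\ell$.

The closest work on transformers is Baliga & Kim (2026). They apply this method to top-$k$ attention over a fixed alphabet, obtaining degree $\rho n$ for every $\rho>0$, in order to prove scratchpad lower bounds for multiplication. Their recurrence implicitly contains our upper-bound exponent, and we regard Theorem 3.1 as a quantitative extension of their lemma. The main novelty here is its optimality.

**Polynomial lower bounds.** Amplifying degree through list encodings is due to Bun & Thaler (2017), building on the symmetrization of Ambainis (2005). Bun et al. (2018) reach exponent $1-2^{-\ell}$ in $\ell$ steps at *constant* error, which does not bound margins on noise-free data. At exponentially small bias, the published constructions we know have exponent $1-O(1/\ell)$ at circuit depth $\ell$ (Bun & Thaler, 2019; Sherstov & Wu, 2019). Lemma 4.2 achieves the full square-root step at exponentially small bias, within one attention layer.

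Our proof borrows several other ideas. Priorities come from Beigel's (1994) ODD-MAX-BIT function, and interpolation at squares from Špalek (2008). We view dual polynomials as indistinguishable distributions, following Bogdanov et al. (2016). The passage from degree to margin is Sherstov's (2011) pattern matrix method.

### 5.3 Limitations and Open Questions

Our lower bounds concern margins and correlational queries. They do not apply to all algorithms. One-layer models can be learned much faster in the absence of noise (Barceló et al., 2025), and general statistical queries beat correlational ones for agnostically learning disjunctions (Diakonikolas et al., 2025).

The bounds match for polynomial vocabularies and logarithmically many heads. For constant $H$, the exponents differ by at most $2L/H$. For binary tokens, one layer is lost.

**Open Problem 5.1.** *For $L\ge2$ and $T=1$, can some algorithm agnostically learn $\mathcal T$, in the regime of Corollary 4.4, in time $\exp(n^{1-2^{-L}-\Omega(1)})$?*

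## 6 Conclusion

We have determined, up to polylogarithmic factors in the exponent, the cost of learning multi-layer hard-attention transformers by kernels and correlational queries. The exponent starts at the number of generated tokens, and each layer replaces it by its geometric mean with the prompt length.

## Appendix A: FAQ

1. *Why not enumerate the parameters?* A model with learned positional embeddings already has at least $n$ parameters, so enumeration takes time $\exp(\Omega(n))$. Our running time does not depend on the parameter count.

2. *Does the lower bound rely on unusual score functions?* No. Appendix C.4 realizes its heads by dot products of $O(\log n)$-bit integers, and also by stable softmax heads.

3. *Which external results do the proofs assume?* The upper bounds use the two results stated in Appendix B. The lower bound uses only textbook tools.

## Appendix B: Upper Bounds

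### B.1 Proof of Theorem 3.1

We use the following result of Buhrman et al. (1999). For $0<\eta\le1/2$, the AND of $n$ bits is uniformly within $\eta$ of a multilinear polynomial of degree $O(\sqrt{n\ln(1/\eta)})$.

Define the *record* of a prompt position $i$ inductively. At level $0$ it is $r_i^{(0)}=(i,x_i)$. The record $r_i^{(l)}$ consists of $r_i^{(l-1)}$ and, for each head of layer $l$, the ordered list of level-$(l-1)$ records of the selected positions. A record determines its position, its activation and the earlier records of that position.

Let $V_l$ be the set of level-$l$ records that occur on some input. Then $|V_0|\le n|\Sigma|$ and $|V_l|\le|V_{l-1}|^{Hk+1}$. Hence $|V_l|\le e^\Lambda/16$ for all $l\le L$.

A *level-$l$ box* is a function
$$\prod_{j=1}^n\mathbf 1[r_j^{(l)}\in A_j],$$
where $A_j\subseteq V_l$ is a set of records of position $j$. A product of level-$l$ boxes is a level-$l$ box. A box of a lower level is also a level-$l$ box.

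**Lemma B.1.**

1. *For $l\ge1$ and $v\in V_l$, the indicator $\mathbf 1[r_i^{(l)}=v]$ is a level-$(l-1)$ box.*
2. *Every $f\in\mathcal T$ is a signed sum of at most $e^{T\Lambda^2}$ level-$(L-1)$ boxes.*

*Proof.* For Part 1, we may assume that $v$ belongs to position $i$. It specifies the query activation and each head's winners, in an order consistent with their scores. Thus $r_i^{(l)}=v$ holds exactly when:

- position $i$ and the listed positions have the specified level-$(l-1)$ records;
- for each head, every other visible position ranks below the last listed winner against the specified query.

Each condition concerns the level-$(l-1)$ record of one position.

For Part 2, define the *transcript* of a run. It contains $r_n^{(L)}$ and the ordered selections of every head at every generated position and layer $l$. For each selected prompt position, it also contains the level-$(l-1)$ record. A transcript determines all generated activations and the answer.

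There are at most $1+(T-1)LHk\le T\Lambda$ entries, each with at most $e^\Lambda$ possibilities. It remains to show that the indicator of each occurring transcript is a level-$(L-1)$ box.

Fix an input $x^*$ producing the transcript. Impose three kinds of conditions on $x$:

- $r_n^{(L)}$ has its listed value;
- every listed prompt position has its listed record;
- for each head at a generated position, every unlisted prompt position ranks below the last winner, where the query and the winner have their activations from the run on $x^*$.

By Part 1, these conditions form a level-$(L-1)$ box. They hold whenever $x$ has the given transcript. Conversely, suppose they hold. By induction over generated positions and layers, every selection and every generated activation agrees with the run on $x^*$. So $x$ has the given transcript. ∎

**Lemma B.2.** *For $0<\eta\le1/2$, there is $d=O(\sqrt{n\ln(1/\eta)})$ such that every level-$l$ box is uniformly within $\eta$ of a linear combination of products of at most $d$ indicators $\mathbf 1[r_j^{(l)}=v]$, with weight at most $e^{d\Lambda}$.*

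*Proof.* The polynomial approximating AND is bounded by $2$ on $\{0,1\}^n$. By Möbius inversion, its coefficients of degree $s$ are at most $2^{s+1}$ in absolute value. Substitute $\sum_{v\in A_j}\mathbf 1[r_j^{(l)}=v]$ for the $j$-th variable and expand. The weight is at most
$$2\sum_{s\le d}(2|V_l|)^s\le(8|V_l|)^d\le e^{d\Lambda}.\qquad∎$$

*Proof of Theorem 3.1.* Put $S=T+\ln(1/\varepsilon)$. If $S\ge n$, use the exact representation of degree $n$ and weight $|\Sigma|^n$. So assume $S<n$.

Start with Lemma B.1(2) and set $\omega_0=T\Lambda^2+\ln(L/\varepsilon)$. At stage $i=0,\dots,L-1$, we have a combination of level-$(L-1-i)$ boxes with weight at most $(\varepsilon/L)e^{\omega_i}$. Apply Lemma B.2 to every box with $\eta=e^{-\omega_i}$. This adds error at most $\varepsilon/L$, and the new weight is at most $(\varepsilon/L)e^{\omega_{i+1}}$, where
$$\omega_{i+1}=\omega_i+O\big(\Lambda\sqrt{n\omega_i}\big).$$
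For $i<L-1$, the new terms are boxes of the next lower level, by Lemma B.1(1). After the last stage, they are conjunctions of width at most $\omega_L$.

The numbers $D_i=n^{1-2^{-i}}S^{2^{-i}}$ increase and satisfy $D_{i+1}=\sqrt{nD_i}$. Induction gives $\omega_i=O_L(\Lambda^2D_i)$, as required. ∎

### B.2 Proofs of Corollaries 3.2 and 3.3

We use the following result of Kalai et al. (2008). Suppose every member of a class is uniformly within $\varepsilon$ of a degree-$d$ polynomial in $N$ variables. Then $L_1$ polynomial regression agnostically learns the class, with excess error $O(\varepsilon)$, in time $\mathrm{poly}(N^d,1/\varepsilon)$.

*Proof of Corollary 3.2.* Apply this result and Theorem 3.1 to the $n|\Sigma|$ variables $\mathbf 1[x_j=\sigma]$. This gives the running time.

Next take $\varepsilon=1/2$ in Theorem 3.1. Then $fp\ge1/2$, where $p$ has weight at most $W=\exp(\tilde O(D))$ over a fixed set of $K=\exp(\tilde O(D))$ conjunctions. Using these conjunctions as features, scaled by $K^{-1/2}$, gives margin at least $1/(2W\sqrt K)$.

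Under any $\mu$, some conjunction $g$ has $|\mathbb E_\mu[fg]|\ge1/(2W)$. Hence one of $\pm1,\pm(2g-1)$ has correlation at least $1/(2W)$. Querying all candidates with tolerance $1/(8W)$ finds one with correlation at least $1/(4W)$. ∎

*Proof of Corollary 3.3.* If independent standard Gumbel variables are added to a list of scores, the position of the maximum has the softmax distribution. Replace each softmax head by $r=O(\eta^{-2}\ln(n/\varepsilon))$ such hard heads and average their values. Use independent noise for every layer, head, query position and key position.

Condition on the preceding computation. Hoeffding's inequality bounds the probability that a given coordinate is off by more than $\eta$ by $2e^{-r\eta^2/2}$. By a union bound and stability, the random transformer is correct on each input with probability at least $1-\varepsilon$.

Each fixing of the noise gives a hard-attention transformer in the standard regime. The average of the polynomials from Theorem 3.1 is within $3\varepsilon$ of $f$ and obeys the same degree and weight bounds. Rescale $\varepsilon$ and repeat the previous proof. ∎

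## Appendix C: Lower Bounds

### C.1 Hiding One Digit

Fix integers $q\ge2$ and $\tau\ge1$, and put
$$u=128q\tau^2,\qquad\theta=\frac1{256q\tau}.$$

**Lemma C.1.** *There are $B\in(0,\frac1{2q}]$ and distributions $\alpha,\beta$ on $[u]=\{1,\dots,u\}$ such that:*

1. *$g(0)+B\,\mathbb E_\beta g=(1+B)\,\mathbb E_\alpha g$ for every univariate polynomial $g$ of degree at most $\tau$.*
2. *$\mathbb E_{w\sim\nu}\,e^{\theta w}\le1+1/\tau$ for $\nu\in\{\alpha,\beta\}$.*
3. *$\nu(w)\ge2^{-w}/(5q)$ for $\nu\in\{\alpha,\beta\}$ and all $w\in[u]$.*

*Proof.* Let $b=64q$. Take the nodes $1$, $b$ and $2bj^2$ for $j\in[\tau]$. For a node $w$, set
$$\sigma(w)=\prod_{\text{nodes }w'\ne w}\frac{w'}{w'-w},$$
and set $\sigma=0$ elsewhere. Lagrange interpolation gives $g(0)=\sum_w\sigma(w)g(w)$ when $\deg g\le\tau$. In particular, $\sum_w\sigma(w)=1$.

Since $\prod_j(1-\frac1{2j^2})\ge1-\pi^2/12>1/6$, we have $|\sigma(b)|\le6/(b-1)\le12/b$. Also,
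$$\prod_{i\in[\tau]\setminus\{j\}}\frac{i^2}{|i^2-j^2|}=\frac{2(\tau!)^2}{(\tau-j)!\,(\tau+j)!}=2\prod_{i=1}^j\Big(1-\frac j{\tau+i}\Big)\le2e^{-j^2/(2\tau)}.$$
In $|\sigma(2bj^2)|$, the nodes $1$ and $b$ contribute factors at most $1/(bj^2)$ and $1/j^2$. Therefore
$$|\sigma(2bj^2)|\le\frac2{bj^4}\,e^{-j^2/(2\tau)}.$$
The nodes other than $1$ thus have total absolute mass at most $15/b\le1/(4q)$, and $0<\sigma(1)\le2$. As $\theta\cdot2bj^2=j^2/(2\tau)$,
$$\sum_w|\sigma(w)|\,we^{\theta w}\le2e^\theta+12e^{1/4}+\sum_j\frac4{j^2}\le25 .$$

Let $\zeta(w)=2^{-w}/(4q)$ on $[u]$. Its mass lies in $[\frac1{8q},\frac1{4q}]$, and $\sum_w\zeta(w)we^{\theta w}\le1$. Split $\sigma=\sigma_+-\sigma_-$ into positive and negative parts. Let $B$ be the mass of $\sigma_-+\zeta$, so that $\frac1{8q}\le B\le\frac1{2q}$. Define
$$\alpha=\frac{\sigma_++\zeta}{1+B},\qquad\beta=\frac{\sigma_-+\zeta}B .$$
Parts 1 and 3 follow directly. For Part 2, the inequality $e^z\le1+ze^z$ gives $\mathbb E_\nu e^{\theta w}\le1+26\cdot8q\theta\le1+1/\tau$. ∎

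We encode a digit by a vector of *counters* indexed by (priority, label) $\in[n]\times[q]$. A counter gives the number of copies of the corresponding item.

A *path* is a sequence $\pi=(v_1,\dots,v_j)$ of labels, with $0\le j\le n$, in which consecutive labels differ. Let $\beta_\pi$ be the law under which the counters $(1,v_1),\dots,(j,v_j)$ are independent with law $\beta$ and all others are zero. For nonempty $\pi$, define $\alpha_\pi$ in the same way, except that the last counter has law $\alpha$. With $Z=\sum_\pi B^{|\pi|}\ge1$, define
$$E_v=\frac1Z\Bigg(\sum_{\pi\text{ ends in }v}(1+B)B^{|\pi|-1}\alpha_\pi+\sum_{\substack{|\pi|=n\\ \pi\text{ does not end in }v}}B^n\beta_\pi\Bigg).$$

**Lemma C.2.** *Each $E_v$ is a probability distribution. If $g$ is a polynomial of total degree at most $\tau$ in the counters, then $\mathbb E_{E_v}g$ does not depend on $v$. When $E_v$ is sampled by first choosing its path, $\mathbb E\,e^{|\pi|/2}\le e^3$.*

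*Proof.* Write a path ending in $v$ as $\pi=\pi'v$. Applying Lemma C.1(1) to its last counter gives
$$(1+B)B^{|\pi|-1}\,\mathbb E_{\alpha_\pi}g=B^{|\pi'|}\,\mathbb E_{\beta_{\pi'}}g+B^{|\pi|}\,\mathbb E_{\beta_\pi}g .$$
Here $\pi'$ ranges over all paths of length less than $n$ that do not end in $v$, including the empty path. Together with the second sum defining $E_v$, every path appears exactly once. Hence
$$\mathbb E_{E_v}g=\frac1Z\sum_\pi B^{|\pi|}\,\mathbb E_{\beta_\pi}g .$$
This is independent of $v$, and $g=1$ shows that $E_v$ has mass $1$.

At most $q^{j-1}$ paths of length $j$ end in $v$, and $qB\le1/2$. So for $1\le j\le n$,
$$\Pr[|\pi|=j]\le\tfrac54\,2^{1-j}+2^{-n}\le4\cdot2^{-j}.$$
Finally, $4\sum_{j\ge1}(\sqrt e/2)^j<e^3$. ∎

### C.2 Polynomials Do Not Concentrate on Overflow

The next proof extrapolates a noise operator in its parameter, a standard device in analysis on the cube (see Eskenazis & Ivanisvili, 2020).

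**Lemma C.3.** *Let $w_1,\dots,w_N$ be independent, each with law $\alpha$ or $\beta$, where $N\le M/(1024q)$. Let $O$ be the event $\sum_iw_i>M$. Every polynomial $P$ of total degree at most $d$, where $d\ge1$, satisfies*
$$\mathbb E\big[|P|\,\mathbf 1_O\big]\le u^{5d}\,e^{-M/(512q\tau)}\;\mathbb E|P| .$$

*Proof.* Fix $\nu\in\{\alpha,\beta\}$. Its support is $[u]$, so it has orthonormal polynomials $\varphi_0=1,\varphi_1,\dots,\varphi_{u-1}$ with $\deg\varphi_s=s$. For $s\ge1$ and $w\in[s+1]$, Lemma C.1(3) gives
$$|\varphi_s(w)|\le\nu(w)^{-1/2}\le(20q)^{s/2}.$$
Interpolating at these $s+1$ points shows that, throughout $[u]$,
$$|\varphi_s|\le(2u)^s(20q)^{s/2}\le u^{2s}.$$

Set $\rho=1/(2u^4)$ and
$$K_z(w,w')=\sum_{s=0}^{u-1}z^s\varphi_s(w)\varphi_s(w').$$
For $0\le z\le\rho$, we have $|K_z-1|\le\sum_{s\ge1}2^{-s}=1$. Thus $K_z(w,\cdot)$ is a probability density with respect to $\nu$, bounded by $2$.

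Let $U_z$ apply the corresponding kernel in each of the $N$ coordinates. For $0\le z\le\rho$, this is a self-adjoint Markov operator. From any starting point, it produces independent coordinates $w_i'$ with $\mathbb E[e^{\theta w_i'}-1]\le2/\tau$, by Lemma C.1(2). Markov's inequality gives, at every point,
$$U_z\mathbf 1_O\le e^{2N/\tau-\theta M}\le e^{-M/(512q\tau)}.$$

On $[u]^N$, the polynomial $P$ is a combination of products $\prod_i\varphi_{s_i}(w_i)$ with $\sum_is_i\le d$. So $U_zP(w)$ is a polynomial of degree at most $d$ in $z$, and it equals $P(w)$ at $z=1$. Interpolating at $z_j=j\rho/d$ gives $P=\sum_{j=0}^dc_jU_{z_j}P$, where
$$\sum_j|c_j|\le\sum_j\frac{(d/\rho)^d}{j!\,(d-j)!}\le(2e/\rho)^d\le u^{5d}.$$
Positivity and self-adjointness now yield
$$\mathbb E\big[|P|\mathbf 1_O\big]\le\sum_j|c_j|\,\mathbb E\big[|P|\cdot U_{z_j}\mathbf 1_O\big]\le u^{5d}e^{-M/(512q\tau)}\,\mathbb E|P|.\qquad∎$$

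### C.3 Proof of Lemma 4.2

Put $d=t\tau$ and $\gamma=\mathrm{bias}_d(F\circ\mathrm{Dec})$, and let $p$ attain this bias. The hypotheses imply $d,u,R\le M\le n$.

**Symmetrization.** Let $w$ assign a count $w_c$ to each nonblank item $c$, and write $|w|=\sum_cw_c$. For $|w|\le M$, let $P(w)$ be the average of $p$ over all lists with these counts.

Consider a conjunction that prescribes $s_c$ slots to hold $c$ and $s_0$ slots to be blank, $s$ slots in all. In falling-factorial notation, its average is
$$\frac{(M-|w|)^{\underline{s_0}}\ \prod_cw_c^{\underline{s_c}}}{M^{\underline s}}.$$
Hence $P$ extends to a polynomial of total degree less than $d$, with $|P(w)|\le1$ whenever $|w|\le M$.

Its finite differences of order $s<d$ at the origin are at most $2^s$ in absolute value. Newton's expansion and Vandermonde's identity therefore give, for every count vector with $|w|\le n^3$,
$$|P(w)|\le\sum_{s<d}2^s\binom{|w|}s\le(1+2n^3)^d\le n^{4d}.\tag{1}$$

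**Degree reduction.** Given $y\in[q]^R$, draw the counters of address $i$ from $E_{y_i}$, independently over $i$. Always $|w|\le Rnu\le n^3$. Define $G(y)=\mathbb E\,P(w)$.

Each monomial of $P$ factors over addresses, and fewer than $t$ of its factors have degree above $\tau$. By Lemma C.2, the expectations of the other factors do not depend on $y$. Thus $\deg G<t$.

**Long paths.** Let $N$ be the total length of the $R$ sampled paths. By Lemma C.2 and $M\ge CqR$,
$$\Pr\Big[N>\frac M{1024q}\Big]\le e^{3R-M/(2048q)}\le e^{-M/(4096q)}.$$
We also have $4d\ln n\le M/(8192q)$. By (1), both the probability of this event and its absolute contribution to $G(y)$ are at most
$$\delta:=e^{-M/(8192q)}\le e^{-4R}.$$

**Short paths.** Condition on paths with $N\le M/(1024q)$. None has length $n$, so the path of address $i$ ends in $y_i$. The $N$ active counters are positive and independent, with laws $\alpha$ or $\beta$.

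Outside the overflow event $O$, every list with counts $w$ decodes to $y$. Hence
$$\gamma\le F(y)P(w)\le1\qquad\text{on }O^c.$$
Since $M/(512q\tau)\ge64d\ln n$, the factor in Lemma C.3 is at most $1/4$. Applying that lemma to the constant polynomial gives $\Pr[O]\le1/4$. So
$$a:=\mathbb E\big[|P|\mathbf 1_{O^c}\big]\in[3\gamma/4,\,1].$$
Applying it to $P$ gives $\mathbb E[|P|\mathbf 1_O]\le a/3$. The conditional expectation of $F(y)P$ therefore lies in $[2a/3,\,4a/3]\subseteq[\gamma/2,\,4/3]$.

**Conclusion.** For every $y$, we have $|G(y)|\le4/3+\delta\le3/2$ and $F(y)G(y)\ge(1-\delta)\gamma/2-\delta$. The function $2G/3$ shows that $\mathrm{bias}_t(F)\ge\gamma/4-\delta$. ∎

### C.4 Stacking the Layers

**Parameters.** Set
$$h=\min\{H,\lceil2\log_2n\rceil\},\qquad q=\lceil n^{2/h}\rceil,\qquad m=\Big\lfloor\frac n{2(Cqh)^L}\Big\rfloor,\qquad m'=\Big\lfloor\frac m{\ln n}\Big\rfloor.$$
Then $2\le q\le2n^{2/H}$ and $q^h\ge n^2$. Since $H>2L$, both $m$ and $m'$ tend to infinity with $n$.

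Define $R_0=m$, $M_l=CqR_{l-1}$ and $R_l=hM_l$. These satisfy $\sum_{l=1}^LM_l<n$. Let $I_l$ be the set of items with $R_{l-1}$ addresses. It has $R_{l-1}nq+1\le n^2$ elements, so we may fix a surjection $[q]^h\to I_l$.

**The function.** Let $t_0=\min\{T,m'\}$. For $y\in[q]^{R_0}$, define
$$F_0'(y)=(-1)^{|\{i\le t_0\,:\,y_i\ne1\}|}.$$
On $\{1,2\}^{R_0}$, this is a parity of $t_0$ bits. It is orthogonal to every function of lower degree, so $\mathrm{bias}_{t_0}(F_0')=0$.

Inductively, let $F_l=F_{l-1}'\circ\mathrm{Dec}$ on $I_l^{M_l}$. Let $F_l'$ be the function on $[q]^{R_l}$ that reads each group of $h$ digits as an item and applies $F_l$. Substituting a fixed preimage for each item does not increase degree, so $\mathrm{bias}_t(F_l')\le\mathrm{bias}_t(F_l)$ for all $t$.

**Its degree.** Put $\tau_l=\lfloor\sqrt{m'/t_{l-1}}\rfloor$ and $t_l=t_{l-1}\tau_l$. By induction, $\tau_l\ge1$ and
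$$\tfrac12\sqrt{m't_{l-1}}\le t_l\le m'.$$
Lemma 4.2 applies at every step, because $t_{l-1}\tau_l^2\ln n\le m\le R_{l-1}$. With $d=t_L$ and $n$ large, it gives
$$\mathrm{bias}_d(F_L)\le4^{L+1}e^{-4m}\le2^{-d}.\tag{2}$$
Since $t_0\ge Tm'/n$,
$$d\ge\tfrac14(m')^{1-2^{-L}}t_0^{2^{-L}}\ge\frac{m'}{4n}\,D\ge\frac{c_LD}{n^{2L/H}(\ln n)^{L+1}}.\tag{3}$$

**The transformer.** Reserve consecutive blocks of $M_L,M_{L-1},\dots,M_1$ positions, in that order. Block $L$ holds the input list. All other input tokens are ignored.

A head decodes address $i$ from an earlier source block with these scores:

- $qj+v$ for a source position holding the item $(i,j,v)$;
- $0$ for the head's own position;
- $-1$ for every other position.

It returns the winner's label, or $1$ if its own position wins.

For $l=L,\dots,2$, layer $L-l+1$ fills block $l-1$. Each position there uses $h$ heads to decode the $h$ digits of its item from block $l$. In layer $L$, position $n+t-1$ decodes digit $t$ from block $1$ and updates a running parity, which it passes on as the next token. Steps after $t_0$ copy this parity. The result is a causal transformer with $L$ layers, at most $H$ heads and $T$ generated tokens that computes $F_L$.

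**Other realizations.** For dot-product scores, give an item $(a,j,v)$ the key $(a,a^2,qj+v)$, and give blanks and other positions the zero key. The query $(2in^2,-n^2,1)$ selects the best item with address $i$ whenever one exists. The position-wise update then checks the address.

For softmax, multiply the three scores listed above by a large multiple of $\ln n$. Use $\pm1$ codes of labels as values, with label $1$ outside the source block. All maximizers have the same value, so rounding to signs gives a $\frac12$-stable transformer.

### C.5 Proof of Theorem 4.1

Write $F=F_L$ and $M=M_L$, and identify $I_L$ with a cyclic group $\Gamma$. Since $|\Gamma|^2\le n^4$, we may regard $\Gamma^2$ as a subset of $\Sigma$. Other tokens are treated as some fixed pair. Our distributions place pairs in the first $M$ positions and a fixed token elsewhere.

For $s\in\{1,2\}^M$ and $a\in\Gamma^M$, define
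$$f_{s,a}(z)=F(z_s+a),\qquad z_s=(z_{1,s_1},\dots,z_{M,s_M}).$$
The selection and shift can be performed by the initial embedding, so $f_{s,a}\in\mathcal T$. Fixing the unselected entries recovers $F$ up to a relabeling at each position. Thus (2) proves Part 1, and (3) is the required bound on $d$.

By (2) and the minimax theorem, there is a distribution $\mu$ on $\Gamma^M$ such that $\mathbb E_\mu[Fp]\le2^{-d}$ whenever $\deg p<d$ and $\|p\|_\infty\le1$. For a character $\chi_\xi$ of $\Gamma^M$, put $\psi(\xi)=\mathbb E_\mu[F\chi_\xi]$. Let $|\xi|$ be the number of nonzero coordinates of $\xi$.

Always $|\psi(\xi)|\le1$. If $|\xi|<d$, taking $p$ to be the real part of a suitable unit multiple of $\chi_\xi$ gives $|\psi(\xi)|\le2^{-d}$. In both cases,
$$2^{-|\xi|}|\psi(\xi)|^2\le2^{-d}.\tag{4}$$

Define $\mu_{s,a}$ by drawing $z_s+a$ from $\mu$ and the unselected entries independently and uniformly. Our family consists of the pairs $(f_{s,a},\mu_{s,a})$.

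Let $\phi$ be a real function on $(\Gamma^2)^M$, and let $\hat\phi(\xi,s)$ be its Fourier coefficient at the character $z\mapsto\chi_\xi(z_s)$. Averaging over the unselected entries removes all other characters, so
$$\mathbb E_{\mu_{s,a}}[f_{s,a}\phi]=\sum_\xi\hat\phi(\xi,s)\,\psi(\xi)\,\chi_\xi(-a).$$
The mean square of this expression over $a$ is $\sum_\xi|\hat\phi(\xi,s)|^2|\psi(\xi)|^2$.

A given character of $(\Gamma^2)^M$ arises from at most one $\xi$, and then for exactly a $2^{-|\xi|}$ fraction of the selectors $s$. By (4) and Parseval's identity,
$$\mathbb E_{s,a}\big(\mathbb E_{\mu_{s,a}}[f_{s,a}\phi]\big)^2\le2^{-d}\;\mathbb E_{z\text{ uniform}}\,\phi(z)^2.$$
Summing over the coordinates of $\Phi$ in an orthonormal basis proves Part 2. ∎

*Proof of Remark 4.3.* Write each element of $\Gamma$ with $h$ digits, and each digit as a one-hot field of $q$ bits. Place the resulting $2hqM$ bits before block $L$. In one extra layer, each position of block $L$ uses $h$ heads to locate the ones in the fields of its selected entry, and then applies its shift.

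Everything fits if $m=\lfloor n/(2(Cqh)^{L+1})\rfloor$, and the computation in (3) then gives the stated bound on $d$. Each bit is a function of a single original token, so Part 1 is preserved. Part 2 follows by composing $\Phi$ with the encoding. ∎
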